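# What Is Lost by Freezing the Variance? Near-Tight Bounds under Drifting Coordinate Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient versions of Adam freeze the variance state for most of training. This looks costly when the right coordinate-wise learning rates change along the trajectory. We study strongly convex objectives whose Hessian is, at every point, within a factor $\kappa$ of a diagonal matrix that may depend on the point. A frozen preconditioner leaves a much larger condition number $\rho$, and momentum then takes $O(\sqrt\rho)$ steps. We prove that every randomized algorithm needs
$$\Omega\big(\kappa^{-1/4}\rho^{\theta/2}\big)\ \text{steps},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
even if many parallel workers receive the exact Hessian and the current diagonal preconditioner for free. The complexity is therefore logarithmic in $\rho$ at $\kappa=1$, polynomial for every $\kappa>1$, and within a logarithm of the frozen rate once $\kappa\ge\log^2\rho$. We then bound the drift of the scales by a parameter $V$. For polylogarithmic $\kappa\ge\log^2\rho$, the minimax number of steps is $\min\{\sqrt\rho,V\}$ up to polylogarithmic factors. The first term is attained by never refreshing. The second is attained by Rprop, which reads one gradient sign per parameter and never uses a full-precision gradient.

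## 1 Introduction

Large models are usually trained with Adam [3], which divides each coordinate of the update by the square root of a running variance. A common explanation of its success is that the Hessian is close to diagonal or block diagonal, so that coordinate-wise learning rates remove most of the ill-conditioning [4, 5]. Since the Hessian changes during training, this explanation suggests keeping the variance up to date.

Distributed training pushes the other way. A changing variance makes the update non-linear in the gradients, which obstructs compression and local steps. For this reason **1-bit Adam** [2] freezes the variance after a full-precision stage. Lu, Li, Zhang, De Sa and He [1] proposed **0/1 Adam**, which refreshes it on a sparse schedule and pays for one full-precision round per refresh. They observed that the variance drifts smoothly and that freezing did not slow convergence. Their theorem hides the preconditioner in constants, however, so it cannot say what refreshing is worth.

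This paper studies that question in a setting that favors refreshing: a nearly perfect diagonal preconditioner exists at every point and is handed to the algorithm. Our contributions are the following.

- We show that no algorithm can compete with the best *time-varying* diagonal preconditioner. For every local condition number $\kappa>1$, the number of steps is polynomial in the frozen condition number $\rho$, with an exponent that tends to $1/2$ as $\kappa$ grows (Theorem 1).
- Under a drift bound $V$, we prove a lower bound of $\tilde\Omega(\min\{\sqrt\rho,V\})$ once $\kappa$ exceeds a squared logarithm (Theorem 2).
- We prove that Rprop [6], with a suitable growth factor, converges in $\tilde O(\kappa^{3/2}V)$ steps from gradient signs alone. The dimension and $\rho$ enter only through logarithms (Theorem 3).

## 2 Related Work

**Frozen and learned preconditioners.** Stale preconditioners have been analyzed for particular algorithms [1, 2, 13]. Another line of work competes with the best *fixed* diagonal preconditioner, of condition number $\kappa_*$. Kunstner et al. [9] obtain the rate $1-1/(\sqrt{2d}\,\kappa_*)$ and note that a local preconditioner can do better than the best fixed one. Gao et al. [10] recover the rate of the best fixed preconditioner asymptotically. Tyurin et al. [12] report a bound with an additive term $d$. Jambulapati et al. [11] find a near-optimal preconditioner for a quadratic with $\tilde O(\kappa_*^{3/2})$ matrix-vector products. Theorem 1 shows that dimension-free guarantees of this type cannot extend to the local benchmark.

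**Sign methods and stable Hessians.** The usual analyses of sign descent use smoothness in $\ell_\infty$, which can cost a factor $d$ [14, 15]. Rprop is due to Riedmiller and Braun [6], and we use the version without backtracking discussed in [7]. A convergent modification appears in [8]. We know of no published rate for Rprop that is polylogarithmic in $d$. Linear dependence on $V$ is known for box-constrained Newton methods [16], and the last step of our upper bound borrows their comparison argument. The new part is that signs suffice.

**Lower bounds.** Our instance starts from Nemirovski's maximum of affine functions [17, 18]. Smoothed versions give lower bounds for local oracles [19], and related bounds hold for ball oracles [21, 22]. We also use the standard method of revealing one hidden direction per step [20]. These works do not require the Hessian to be nearly diagonal. Our new ingredient is a smoothing that has this property everywhere and still hides all later directions.

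## 3 A Closer Look at Variance Drift

**Problem Formulation.** We minimize a twice continuously differentiable, strongly convex $f:\mathbb R^d\to\mathbb R$, starting from $x_0=0$. Write $x^*$ for the minimizer, $f^*=f(x^*)$ and $\Delta=f(0)-f^*$. We absorb the frozen preconditioner into the coordinates, so that $\rho$ is the ordinary condition number. Nesterov's method then reaches $f-f^*\le\varepsilon\Delta$ in $O(\sqrt\rho\log(2/\varepsilon))$ steps without any refresh [23].

The ideal up-to-date state is a positive diagonal matrix $D(x)$ with $D(x)/\kappa\preceq\nabla^2f(x)\preceq D(x)$. It plays the role of the square root of Adam's variance.

**Algorithms.** In each *step*, each of $n$ workers queries a point $x$ and receives $f(x)$, $\nabla f(x)$, $\nabla^2f(x)$ and $D(x)$. The queries and the final output may be arbitrary randomized functions of all answers from earlier steps. Such an algorithm can simulate any compressor, refresh schedule or full-matrix preconditioner. Local steps are counted as steps.

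**Three easy cases.** Each of the following suggests that $\rho$ should matter only through a logarithm.

1. If $D$ is constant, rescaling by it reduces the condition number to $\kappa$.
2. If $\kappa=1$, then $f$ is separable, and all coordinates can be bisected in parallel.
3. If $D(x)$ is a multiple of the identity, the cosine between $\nabla f(x)$ and $x-x^*$ is at least $\kappa^{-1/2}$. Normalized gradient descent with geometrically decreasing steps then converges linearly at a rate depending only on $\kappa$.

**Issue with many drifting scales.** Consider $\max_{j\le J}(-4j-z_j)$. An algorithm must increase $z_j$ before it can see the next piece. The usual smoothings have a Hessian that is singular along the direction moving all active coordinates together, so they are far from diagonal. We instead let the smoothing width of each piece grow with its own coordinate:
$$\max_{w\ge0,\ \sum_j w_j=1}\ -\sum_j\Big(4j\,w_j+w_j^{1+s}(1+z_j)^{1-s}\Big).$$
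Concavity of $(1+z)^{1-s}$ adds diagonal curvature exactly on the active coordinates. It is proportional to the curvature created by the maximum, which gives $\kappa=1/s^2$. The price is that each coordinate travels about $J^{(1+s)/(1-s)}$ instead of $J$. This is the source of the exponent $\theta$.

## 4 Tracking the Scales with One Bit

When the drift is slow, the scales can be tracked without a variance state. A sign that persists indicates that the step on that coordinate is too small, and a sign that flips indicates that it is large enough. Algorithm 1 is Rprop with growth factor $1+\Theta(\kappa^{-1/2})$. The parameter $r$ is the distance over which the scales change by at most a constant factor (Assumption 3).

> **Algorithm 1** (Rprop with slow growth)
>
> **Require:** $\kappa$, $r$, a floor $0<\eta_{\min}<r$, and a number of steps $T$.
>
> Let $\tau$ be the power of two in $[7\sqrt\kappa,14\sqrt\kappa)$. Set
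> $$a=\frac1{200\tau},\qquad K=\Big\lceil400\log\frac r{\eta_{\min}}\Big\rceil,\qquad M=K\tau,\qquad\eta_{\max}=\frac r{2M}.$$
> **For** $t=0,\dots,T-1$:
> 1. Receive $\sigma_t=\operatorname{sign}(\nabla f(x_t))\in\{\pm1\}^d$, with either sign allowed at zero.
> 2. If $t=0$, set $\eta_{0,i}=\eta_{\min}$ for all $i$. Otherwise set
> $$\eta_{t,i}=\begin{cases}\min\{(1+a)\eta_{t-1,i},\ \eta_{\max}\},&\sigma_{t,i}=\sigma_{t-1,i},\\ \max\{\eta_{t-1,i}/2,\ \eta_{\min}\},&\sigma_{t,i}\ne\sigma_{t-1,i}.\end{cases}$$
> 3. Update $x_{t+1,i}=x_{t,i}-\eta_{t,i}\sigma_{t,i}$.
>
> **Return** $x_T$.

The step sizes are functions of past signs. Workers that receive the same bits therefore agree on the whole optimizer state without further synchronization.

## 5 Convergence Analysis

Throughout, $c$, $C$ and $C_i$ denote positive universal constants. We use the following assumptions.

**Assumption 1 (Frozen conditioning).** $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, with $L/\mu\le\rho$.

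**Assumption 2 (Local conditioning).** For every $x$, the positive diagonal matrix $D(x)$ satisfies $D(x)/\kappa\preceq\nabla^2f(x)\preceq D(x)$.

**Assumption 3 (Bounded drift).** Let $S=\{x:f(x)-f^*\le2\Delta\}$. There are $r>0$ and $V\ge1$ such that, for all $x,y\in S$ and all $i$,
$$|\log D_{ii}(x)-\log D_{ii}(y)|\le\|x-y\|_\infty/r,\qquad\|x-x^*\|_\infty\le Vr.$$

**Remarks on the assumptions.** With constant $D$, Assumption 2 is the benchmark of [9], and Assumption 3 holds with $V=1$. In general, Assumption 3 models the smooth drift observed in [1]. It says that the optimum is at most $V$ boxes away, where the scales change by a constant factor within each box. Algorithms may know all the scalar parameters, including $\Delta$.

Our main theorem places no restriction on the drift.

**Theorem 1.** *Let $\kappa>1$, $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $d\ge Cn\rho^3$ and*
$$1\le T\le c\,\kappa^{-1/4}\rho^{\theta/2}.$$
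*For every randomized algorithm with $n$ workers and $T$ steps, there is an $f$ satisfying Assumptions 1 and 2 on which the output $\hat x$ has $f(\hat x)-f^*>\Delta/16$ with probability at least $9/10$.*

At constant accuracy, refreshing thus improves on freezing by a worst-case factor of at most $O(\kappa^{1/4}\rho^{1/(\sqrt\kappa+1)})$. For example, $\kappa=9$ already forces $\Omega(\rho^{1/4})$ steps.

**Theorem 2.** *Let $\Lambda=\min\{\sqrt\rho,V\}\ge3$, $\kappa\ge\log^2\Lambda$, $d\ge Cn\rho^3$ and $1\le T\le c\Lambda/\log\Lambda$. Then the conclusion of Theorem 1 holds with an $f$ satisfying Assumptions 1 to 3.*

**Theorem 3.** *Under Assumptions 1 to 3, let $\varepsilon\in(0,1)$ and $\lambda=\log(2\kappa r/\eta_{\min})$. Suppose that*
$$T\ge C\,V\kappa^{3/2}\lambda^4\log(2/\varepsilon),\qquad\eta_{\min}\le\eta_{\max},\qquad\eta_{\min}^2\le\frac{\varepsilon\Delta}{2000\,Td\kappa L}.$$
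*Then Algorithm 1 returns $x_T$ with $f(x_T)-f^*\le\varepsilon\Delta$.*

Since $\|x-x^*\|\le2\sqrt{\Delta/\mu}$ on $S$, we may assume $r\le2\sqrt{\Delta/\mu}$. The conditions of Theorem 3 can then be met with $\lambda=O(\log(2d\rho\kappa V/\varepsilon))$. Combining Theorems 2 and 3 with Nesterov's bound gives the following.

**Corollary 1.** *For $\Lambda$, $\kappa$ and $d$ as in Theorem 2 and $\varepsilon\le1/16$, the minimax number of steps $T^*$ needed to reach error $\varepsilon\Delta$ with probability $1/2$ satisfies*
$$\tilde\Omega\big(\min\{\sqrt\rho,V\}\big)\le T^*\le\tilde O\big(\min\{\sqrt\rho,\kappa^{3/2}V\}\big),$$
*where the tildes hide powers of $\log(2d\rho\kappa V/\varepsilon)$.*

For polylogarithmic $\kappa$ the two sides match. Tracking the scales pays off when $V$ is below $\sqrt\rho$, and in that regime one sign per parameter is as good as exact Hessians on all workers, up to logarithms. Neither of the two matching algorithms uses a full-precision variance refresh.

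## 6 Conclusion

A Hessian that is nearly diagonal at every point is not enough to make adaptive methods fast. The drift of the scales matters as well. For polylogarithmic $\kappa\ge\log^2\rho$, freezing is nearly optimal under fast drift, and a one-bit rule is nearly optimal under slow drift.

We have not shown that the exponent $\theta/2$ is sharp for constant $\kappa$, or that the factor $\kappa^{3/2}$ is necessary. Theorem 3 assumes convexity and signs of the exact gradient, so it does not cover noisy or heterogeneous workers.

## Appendix A. Theoretical Analysis

### A.1 Proof of Theorem 1

**The instance.** Set
$$s=\kappa^{-1/2},\quad k=1+\frac1s,\quad J=T+1,\quad R=(16J^{1+s})^{1/(1-s)},\quad\nu=R^{-2},\quad Q=\frac{\kappa^{3/2}}{\kappa-1}.$$
Then $\theta=(1-s)/(1+s)$ and $16J\le R\le(16J)^{1/\theta}$.

Fix a smooth nondecreasing function $\xi$ with $\xi(u)=u$ for $u\ge-1/2$ and $\xi(u)=-3/4$ for $u\le-1$. Let $m(u)=(1+\xi(u))^{1-s}$. Then $m\ge1/4$, and $|m'|,|m''|,|m'''|\le C_0$ for a universal $C_0\ge1$. For $z\in\mathbb R^J$ define
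$$h(z)=\max_{w\ge0,\ \sum_jw_j=1}\ -\sum_{j=1}^J\big(4j\,w_j+m(z_j)\,w_j^{1+s}\big).\tag{1}$$
Note that $h<0$ and $h(0)\ge-5$.

Let $A=2C_0+8C_0^2/(s(\kappa-1))$. Let $\omega$ be the $C^2$ convex function that vanishes on $[0,R]$ and has
$$\omega''(u)=A\min\{1,\,2\operatorname{dist}(u,[0,R])\}^k.$$
In particular, $\omega''(u)=A$ for $u\le-1/2$.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(\|x\|/R_0)$, where $R_0=C_2QR^2$ and $C_2$ is sufficiently large. For an injection $\pi:[J]\to[d]$, define
$$f(x)=\sum_{i=1}^d\Big(\frac\nu2x_i^2+\omega(x_i)\Big)+\chi(x)\,h(z),\qquad z_j=x_{\pi(j)}.\tag{2}$$
The scalar parameters of $f$, including $\Delta$, do not depend on $\pi$.

**The assumptions hold.** By Lemma 2, $f$ satisfies Assumption 2 and has condition number at most $C_1QR^2$. Since $Q=\sqrt\kappa/(1-s^2)\le\sqrt\kappa/\theta$ and $\theta^{-\theta/2}\le2$, we have $Q^{\theta/2}\le2\kappa^{1/4}$. Hence
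$$(C_1QR^2)^{\theta/2}\le C\kappa^{1/4}J\le\rho^{\theta/2}$$
when $c$ is small enough. This gives Assumption 1.

**Function values.** Consider the point with $z_j=R-1$ for all $j$ and all other coordinates zero. There $\chi=1$ and $\omega=0$. Since $\sum_jw_j^{1+s}\ge J^{-s}$ on the simplex,
$$f^*\le J/2-R^{1-s}J^{-s}=-15.5J.\tag{3}$$
For a lower bound, take uniform $w$ in (1) and use $m(u)\le R^{1-s}(1+|u|/R)$. This gives $h(z)\ge-20J-16\sum_j|z_j|/R$. Since $\chi h\ge h$ and $u^2/2-16u\ge-128$,
$$f(x)\ge\sum_i\omega(x_i)-148J.\tag{4}$$
As $f(0)<0$, we get $\Delta\le148J$.

**One coordinate per step.** Let $f^{(t)}$ be defined as in (2), with the maximum in (1) restricted to $w$ supported on $[t]$. Define $D^{(t)}$ from it by the formula in Lemma 2. Both depend only on $\pi(1),\dots,\pi(t)$.

Call $x$ *$t$-blind* if $\|x\|>2R_0$ or $x_{\pi(t)}<1$. The $t$-blind points form an open set. On this set $f=f^{(t)}$ and $D=D^{(t)}$, either because $\chi=0$ or by Lemma 1(c). So the two oracles give the same answers there.

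Draw $\pi$ uniformly. Consider a simulated run in which step $t$ is answered using $f^{(t)}$ and $D^{(t)}$, and regard the output as a query at step $J$. The queries at step $t$ depend only on the random seed and on $\pi(1),\dots,\pi(t-1)$. Given these, $\pi(t)$ is uniform on $d-t+1$ coordinates.

A point of norm at most $2R_0$ has at most $4R_0^2$ coordinates that are at least $1$. The probability that some query at some step $t$ is not $t$-blind is therefore at most
$$\frac{4nJR_0^2}{d-J}\le\frac1{10},$$
where we used $J,R_0=O(\rho)$ and $d\ge Cn\rho^3$.

Outside this event, induction on $t$ shows that the simulated run is the true run, and that $\hat x$ is $J$-blind. If $\|\hat x\|>2R_0$, then $f(\hat x)\ge0$. Otherwise $m(\hat x_{\pi(J)})\le2$, and taking $w=e_J$ gives $f(\hat x)\ge-4J-2\ge-6J$. By (3),
$$f(\hat x)-f^*\ge9.5J>\Delta/16.$$
Averaging over $\pi$ gives one instance on which this happens with probability at least $9/10$. ∎

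### A.2 Proof of Theorem 2

Use the instance (2) with $J=T+1$ and $s=1/\log(16J)$, that is, with $\log^2(16J)$ in place of $\kappa$. For small $c$ we have $16J\le\Lambda$, so Assumption 2 holds with the given $\kappa$. Since $s<1/2$, we have $1/\theta\le1+4s$. Therefore
$$R=O(J),\qquad A=O(1),\qquad Q=O(\log(16J)).$$
The condition number is $O(J^2\log(16J))$, which is at most $\rho$ for small $c$. It remains to verify Assumption 3.

**Size of $S$.** On $S$ we have $f\le f(0)+\Delta\le148J$. By Lemma 1(a), $f(x)\ge\nu\|x\|^2/2-5-C_0\|x\|$. So $\|x\|<R_0$ and $\chi=1$ on $S$, provided $C_2$ is large.

By (4), $\omega(x_i)\le296J$ on $S$. Since $A\ge2$, we have $\omega(u)\ge(\operatorname{dist}(u,[0,R])-1/2)_+^2$. Every coordinate of a point of $S$ thus lies in $[-18\sqrt J,R+18\sqrt J]$, and $S$ has $\ell_\infty$ diameter $O(J)$.

**Drift.** By Lemmas 1 and 2, on $S$ the entry $D_{ii}(x)$ is a fixed multiple of
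$$p_i(x)=\nu'+\omega''(x_i)-m''(z_j)\,v_j^k,\qquad\nu/2\le\nu'\le\nu,$$
where the last term is present only if $i=\pi(j)$. Here $v_j\in[0,1]$ is $12C_0$-Lipschitz in $\ell_\infty$.

Put $\beta=(A/\nu')^{1/k}$. Then $\beta=O(1)$, because $A/\nu'=O(J^2)$ and $k\ge\log(16J)$. For $0\le\alpha\le A$ and $0\le v\le1$,
$$\alpha v^{k-1}\le\beta(\nu'+\alpha v^k),\tag{5}$$
as one checks separately for $v\ge1/\beta$ and $v<1/\beta$.

Differentiate $p_i$ along a segment in $S$ traversed at unit $\ell_\infty$ speed. The derivative exists almost everywhere, and there are two cases.

- If $x_i\ge-1/2$, all terms of $p_i$ are nonnegative and $|m'''|\le4|m''|$. Applying (5) to the second and third terms bounds the derivative by $Ck\,p_i$.
- If $x_i<-1/2$, then $p_i\ge A-C_0\ge1$ and the derivative is at most $Ck$.

So $\log D_{ii}$ is $Ck$-Lipschitz on $S$. Assumption 3 holds with $r=1/(Ck)$ and drift parameter $O(J\log(16J))$, which is at most $V$ for small $c$. The rest of Section A.1 applies unchanged. ∎

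### A.3 Proof of Theorem 3

Define $\sigma_T$ and $\eta_T$ by the same rule as in Algorithm 1. Write $g_t=\nabla f(x_t)$, $\delta_t=f(x_t)-f^*$ and $D_t=D(x_t)$. Let $\|u\|_t^2=u^\top D_tu$ and $\|u\|_{t,*}^2=u^\top D_t^{-1}u$. We say that coordinate $i$ *flips at $t$* if $\sigma_{t+1,i}\ne\sigma_{t,i}$. Define
$$G_t=\sum_i\eta_{t,i}|g_{t,i}|,\qquad E_t=\|\eta_t\|_t^2,\qquad Z_t=\sum_{i\text{ flips at }t}(D_t)_{ii}\,\eta_{t,i}^2,$$
and the potential
$$\Phi_t=\delta_t+G_t/2+20E_t.$$
Let $\zeta=2\eta_{\min}^2d\kappa L$, so that $T\zeta\le\varepsilon\Delta/1000$. For an interval $[t_0,t_1]$, put
$$N=t_1-t_0,\qquad W=\sum_{t=t_0}^{t_1-1}(G_t/4+3Z_t).$$

We use three consequences of the choice of parameters.

- Since $r/\eta_{\min}\ge2M\ge16$, we have $K\ge400$ and hence $\eta_{\max}\le ar$.
- We have $(1+a)^M\ge e^{K/400}\ge r/\eta_{\min}$. A coordinate that does not flip for $M$ steps therefore reaches $\eta_{\max}$.
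- Since $M\eta_{\max}=r/2$, the matrix $D$ varies by a factor less than $2$ on the convex hull of at most $M+1$ consecutive iterates lying in $S$.

**The iterates stay in $S$.** Since $D\preceq\kappa LI$ and $\|g_0\|^2\le2L\Delta$, we have $E_0\le\zeta$ and $G_0\le\sqrt{\zeta\Delta}$. Thus $\Phi_0\le1.04\Delta$. If $x_0,\dots,x_t\in S$, Lemma 4 gives $\Phi_t\le1.1\Delta$.

Now move from $x_t$ toward $x_{t+1}$. The initial directional derivative is nonpositive, and $\nabla^2f\preceq2D_t$ as long as we remain in $S$. On that part of the segment, $f-f^*\le\delta_t+E_t\le1.1\Delta$. The segment therefore never reaches the boundary of $S$, and $x_{t+1}\in S$.

**Bounding the gap.** For $t\ge M$, let $\bar g_t$ be the restriction of $g_t$ to the coordinates that flip at some time in $[t-M,t-1]$. All other coordinates have step size $\eta_{\max}$, so $\|g_t-\bar g_t\|_1\le G_t/\eta_{\max}$.

Let $u=(x_t-x^*)/V$. Then $\|u\|_\infty\le r$, and the segment from $x_t$ to $x_t-u$ lies in $S$. On it, $\nabla^2f\succeq D_t/(3\kappa)$. Convexity and Taylor's formula give
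$$f(x_t)-\frac{\delta_t}V\ \ge\ f(x_t-u)\ \ge\ f(x_t)-\langle g_t,u\rangle+\frac{\|u\|_t^2}{6\kappa}.$$
Consequently,
$$\frac{\delta_t}V\le r\|g_t-\bar g_t\|_1+\frac{3\kappa}2\|\bar g_t\|_{t,*}^2\le2MG_t+\frac{3\kappa}2\|\bar g_t\|_{t,*}^2.\tag{6}$$

**Contraction.** Sum (6) and apply Lemma 5. Then use Lemma 4 to bound $W$ and $\sum_tE_t$. For an integer $H\ge M$ with $H=O(V\kappa^{3/2}\lambda^4)$, we obtain
$$\sum_{t=t_0+M}^{t_1-1}\Phi_t\le H(\Phi_{t_0}+N\zeta).$$
Take $N=5H$. The sum has at least $4H$ terms, so some $t\in(t_0,t_0+N)$ satisfies $\Phi_t\le(\Phi_{t_0}+N\zeta)/4$.

Apply this $\lceil\log_4(4/\varepsilon)\rceil$ times, each time starting from the index just found. We reach a time $t\le T$ with $\Phi_t\le\varepsilon\Phi_0/4+N\zeta/3$. Finally, Lemma 4 on $[t,T]$ gives
$$\delta_T\le\Phi_T\le\tfrac{41}{40}\Phi_t+21T\zeta\le\varepsilon\Delta.\qquad∎$$

### A.4 Technical Lemmas

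**Lemma 1.** *The function $h$ in (1) is $C^2$. Its maximizer is unique and has the form $w_j=v_j^{1/s}$, where $v_j(z)\in[0,1]$ is $12C_0$-Lipschitz in $\ell_\infty$. Moreover:*

*(a) $\|\nabla h\|\le C_0$.*

*(b) $\nabla^2h=\operatorname{diag}\big(-m''(z_j)w_j^{1+s}\big)+P$, where*
$$0\preceq P\preceq\operatorname{diag}(q_j),\qquad q_j=\frac{1+s}s\cdot\frac{m'(z_j)^2}{m(z_j)}\,w_j^{1+s}.$$

*(c) If $z_t<1$, then $w_j=0$ for all $j>t$.*

*Proof.* The objective in (1) is strictly concave in $w$. The optimality conditions give
$$w_j=v_j^{1/s},\qquad v_j=\frac{(y-4j)_+}{(1+s)m(z_j)},$$
where $y$ is the unique number with $\sum_jw_j=1$. Since $1/s>1$, this sum is $C^1$ in $(y,z)$, and its $y$-derivative is positive at the solution. By the implicit function theorem, $y$ and $w$ are $C^1$ in $z$. Danskin's theorem gives $\partial_jh=-m'(z_j)w_j^{1+s}$. This shows that $h$ is $C^2$ and proves (a).

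Put
$$b_j=(1+s)m'(z_j)w_j^s,\qquad\gamma_j=\frac{w_j^{1-s}}{s(1+s)m(z_j)}.$$
Differentiating $w_j$ and the constraint $\sum_jw_j=1$ yields
$$dw_j=\gamma_j(dy-b_j\,dz_j),\qquad dy=\frac{\sum_j\gamma_jb_j\,dz_j}{\sum_j\gamma_j}.$$
Thus $|dy|\le2C_0\|dz\|_\infty$. Almost everywhere along any segment,
$$|dv_j|\le\frac{|dy|+C_0|dz_j|}{m(z_j)}\le12C_0\|dz\|_\infty.$$

Next, $d(\partial_jh)=-m''(z_j)w_j^{1+s}dz_j-b_j\,dw_j$. The Hessian therefore has the stated form, with
$$u^\top Pu=\sum_j\gamma_jb_j^2u_j^2-\frac{\big(\sum_j\gamma_jb_ju_j\big)^2}{\sum_j\gamma_j}.$$
This is nonnegative by Cauchy–Schwarz, and $\gamma_jb_j^2=q_j$. This proves (b).

If $z_t<1$, then $m(z_t)\le2$. Since $v_t\le1$, we get $y\le4t+2(1+s)<4(t+1)$, which proves (c). ∎

**Lemma 2.** *For the function (2), let $\Gamma(x)$ be the diagonal matrix with*
$$\Gamma_{ii}=\omega''(x_i)-\chi(x)\,m''(z_j)\,w_j^{1+s},$$
*where the second term is present only if $i=\pi(j)$. Let $\epsilon_0=(\kappa-1)/(2\kappa+2)$. Then Assumption 2 holds with*
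$$D(x)=\kappa\big((1-\epsilon_0)\nu I+\Gamma(x)\big),$$
*and the condition number of $f$ is at most $C_1QR^2$.*

*Proof.* We first show that $\chi q_j\le(\kappa-1)\Gamma_{ii}$ for $i=\pi(j)$. If $z_j\ge-1/2$, then
$$-m''(z_j)=s(1-s)(1+z_j)^{-1-s},\qquad\frac{m'(z_j)^2}{m(z_j)}=(1-s)^2(1+z_j)^{-1-s}.$$
Therefore
$$q_j=\frac{1-s^2}{s^2}\big(-m''(z_j)w_j^{1+s}\big)=(\kappa-1)\big(-m''(z_j)w_j^{1+s}\big),$$
and the claim follows from $\omega''\ge0$. If $z_j<-1/2$, then $\Gamma_{ii}\ge A-C_0$ and $q_j\le8C_0^2/s$, and the claim follows from the choice of $A$. In particular, $\Gamma\succeq0$.

Regard $h$ and $P$ as defined on $\mathbb R^d$ through $\pi$. Then
$$\nabla^2f=\nu I+\Gamma+\chi P+Y,\qquad Y=\nabla\chi\nabla h^\top+\nabla h\nabla\chi^\top+h\nabla^2\chi.$$
By Lemma 1(a), $|h|\le5+2C_0R_0$ on the support of $\chi$. Also $\|\nabla\chi\|\le C/R_0$ and $\|\nabla^2\chi\|\le C/R_0^2$, so $\|Y\|\le C/R_0$. Since $1/\epsilon_0\le4Q$, a large $C_2$ ensures $\|Y\|\le\epsilon_0\nu$.

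By the claim and Lemma 1(b), $0\preceq\chi P\preceq(\kappa-1)\Gamma$. Hence
$$(1-\epsilon_0)\nu I+\Gamma\ \preceq\ \nabla^2f\ \preceq\ (1+\epsilon_0)\nu I+\kappa\Gamma\ \preceq\ D,$$
where the last step uses $(\kappa+1)\epsilon_0\le\kappa-1$. Finally, $\nabla^2f\succeq\nu I/2$ and $\|\nabla^2f\|\le2\nu+A+C_0+8C_0^2/s=O(Q)$. ∎

**Lemma 3.** *Suppose Assumption 2 holds and $\bar D/2\preceq D\preceq2\bar D$ on the segment from $x$ to $x+u$. Let $e=\nabla f(x+u)-\nabla f(x)$ and $B=f(x+u)-f(x)-\langle\nabla f(x),u\rangle$. Then*
$$\|u\|_{\bar D}^2\le4\kappa B,\qquad\|e\|_{\bar D^{-1}}^2\le2\langle e,u\rangle,\qquad\|e\|_{\bar D^{-1}}^2\le C\log(2\kappa)\,B.$$

*Proof.* For $\alpha\in[0,1]$, let $\psi(\alpha)=u^\top\nabla^2f(x+\alpha u)u$. Then
$$\frac{\|u\|_{\bar D}^2}{2\kappa}\le\psi(\alpha)\le2\|u\|_{\bar D}^2,\qquad\|\nabla^2f(x+\alpha u)u\|_{\bar D^{-1}}^2\le2\psi(\alpha).$$
The first claim follows from $B=\int_0^1(1-\alpha)\psi$. The second follows from $\|e\|_{\bar D^{-1}}\le\int_0^1\sqrt{2\psi}$ and $\langle e,u\rangle=\int_0^1\psi$.

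For the third, split $\int_0^1\sqrt{2\psi}$ at $1-\kappa^{-1/2}$. By Cauchy–Schwarz with weight $1-\alpha$, the first part is at most $\sqrt{B\log\kappa}$. The second part is at most $2\|u\|_{\bar D}/\sqrt\kappa\le4\sqrt B$. ∎

**Lemma 4.** *In the notation of Section A.3, if $x_{t_0},\dots,x_{t_1}\in S$, then*
$$\sum_{t=t_0}^{t_1-1}E_t\le\frac{5\tau}4(E_{t_0}+W+N\zeta),\qquad\Phi_{t_1}+\frac W2\le\frac{41}{40}\Phi_{t_0}+21N\zeta.$$

*Proof.* **Function value.** Let $G'=\sum_i\eta_{t,i}|g_{t+1,i}|$, and let $U\le G'$ be the same sum over the coordinates that flip at $t$. Then
$$\langle g_{t+1},x_{t+1}-x_t\rangle=-G'+2U,\qquad\langle g_{t+1}-g_t,x_{t+1}-x_t\rangle\le G_t+U.$$
On a flipping coordinate, $|g_{t+1,i}|\le|g_{t+1,i}-g_{t,i}|$. Cauchy–Schwarz and Lemma 3 give $U^2\le2Z_t(G_t+U)$. Hence
$$U\le2Z_t+\sqrt{2Z_tG_t}\le G_t/8+6Z_t.$$
Also $\eta_{t+1}\le(1+a)\eta_t$, so $G'\ge\frac34G_{t+1}$. By convexity,
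$$\delta_{t+1}-\delta_t\le-G'+2U\le-\tfrac34G_{t+1}+\tfrac14G_t+12Z_t.\tag{7}$$

**Step sizes.** A flipping coordinate has $\eta_{t+1,i}^2\le\eta_{t,i}^2/4+\eta_{\min}^2$. Moreover, $D_{t+1}\preceq e^aD_t$ and $e^a(1+a)^2\le1+4a$. Thus
$$E_{t+1}\le(1+4a)E_t-\tfrac34Z_t+\zeta.\tag{8}$$
Combining (7) and (8) gives
$$\Phi_{t+1}-\Phi_t\le-(G_t/4+3Z_t)+80aE_t+20\zeta.\tag{9}$$

**Absorbing the growth term.** For $1\le\ell\le\tau$ and $t_0\le t\le t_1-\ell$, define
$$B_{t,\ell}=\delta_{t+\ell}-\delta_t-\langle g_t,x_{t+\ell}-x_t\rangle.$$
Step sizes grow by a factor less than $2$ in $\tau$ steps, so $-\langle g_t,x_{t+\ell}-x_t\rangle\le2\ell G_t$. Summing (7) then yields
$$B_{t,\ell}\le3\ell G_t+12\sum_{t'=t}^{t+\ell-1}Z_{t'}.\tag{10}$$

Take $\ell=\tau$ and split $E_t$ between two groups of coordinates.

- A coordinate with no flip in $[t,t+\tau-1]$ moves by at least $\tau\eta_{t,i}$. By Lemma 3, these coordinates contribute at most $4\kappa B_{t,\tau}/\tau^2$.
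- A coordinate whose first flip in that interval is at $t'$ has $\eta_{t,i}\le\eta_{t',i}$. These coordinates contribute at most $2\sum_{t'=t}^{t+\tau-1}Z_{t'}$.

Using (10) and $\tau^2\ge49\kappa$, we get
$$E_t\le\frac\tau4G_t+3\sum_{t'=t}^{t+\tau-1}Z_{t'},\qquad\text{and therefore}\qquad\sum_{t=t_0}^{t_1-\tau}E_t\le\tau W.$$
By (8) and $(1+4a)^\tau\le5/4$, we also have $E_t\le\frac54\big(E_{\max\{t-\tau,t_0\}}+\tau\zeta\big)$. Summing this over $t_0\le t<t_1$ proves the first claim.

Since $80a\cdot5\tau/4=1/2$, summing (9) now gives
$$\Phi_{t_1}\le\Phi_{t_0}-W+\tfrac12(E_{t_0}+W+N\zeta)+20N\zeta.$$
The second claim follows from $E_{t_0}\le\Phi_{t_0}/20$. ∎

**Lemma 5.** *Under the hypothesis of Lemma 4,*
$$\sum_{t=t_0+M}^{t_1-1}\|\bar g_t\|_{t,*}^2\le C\tau\lambda^4W.$$

*Proof.* We use dyadic chaining, as in the Rademacher–Menshov inequality. Let $\mathcal I_t$ consist of the intervals $[t-j\ell,\,t-(j-1)\ell]$ with $\ell\in\{1,2,4,\dots,\tau\}$ and $1\le j\le M/\ell$.

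If coordinate $i$ flips in $[t-M,t-1]$, there is $t'\in[t-M,t)$ with $\sigma_{t',i}\ne\sigma_{t,i}$. Then $|g_{t,i}|\le|g_{t,i}-g_{t',i}|$. The interval $[t',t]$ splits into at most $K+\log_2\tau$ members of $\mathcal I_t$. Apply Cauchy–Schwarz in each coordinate, and then Lemma 3 with $\bar D=D_t$:
$$\|\bar g_t\|_{t,*}^2\le(K+\log_2\tau)\sum_{[p,p+\ell]\in\mathcal I_t}\|g_{p+\ell}-g_p\|_{t,*}^2\le C\lambda^2\sum_{[p,p+\ell]\in\mathcal I_t}B_{p,\ell}.$$

An interval of length $\ell$ belongs to at most $M/\ell$ of the families $\mathcal I_t$. By (10), $\sum_{p=t_0}^{t_1-\ell}B_{p,\ell}\le12\ell W$. There are $O(\lambda)$ values of $\ell$, so summing over $t$ gives at most $C\lambda^3MW$. The lemma follows from $M=O(\tau\lambda)$. ∎
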